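# THE FEASIBLE SET OF THE AUGMENTED HESSIAN REFORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(x)$ be a symmetric matrix that depends affinely on $x$, and let $Z$ be a basis for the null space of a matrix $A$. Replacing the constraint $Z^TH(x)Z\succeq0$ by $H(x)+\rho A^TA\succeq0$, with $\rho$ a new variable, can remove points from the feasible set $S$. We determine which subsets of a given $S$ can remain, allowing $H$ and $A$ of any size. The remaining set is convex and is cut out of $S$ by a Boolean combination of polynomial equations. These two conditions are sufficient if and only if all but finitely many faces of $S$ are points. For arbitrary $S$ we give a necessary and sufficient condition in terms of ideal membership. When $S$ is a ball and no point is lost, we determine, up to constant factors, how the least feasible $\rho$ can vary over the sphere. Deciding whether a point is lost is $\exists\mathbb R$-complete, even when $S$ is a ball.

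**Key words.** augmented Hessian, reduced Hessian, spectrahedron, constructible set, semidefinite programming

**AMS subject classifications.** 90C22, 14P10, 52A20

## 1. Introduction

A symmetric matrix that is positive definite on the null space of $A$ becomes positive definite when a large multiple of $A^TA$ is added. This fact, due to Finsler [6], underlies augmented Lagrangian methods. Anstreicher and Wright found its semidefinite counterpart.

**Theorem 1.1** [2, Theorem 4.2]. *Let $H$ be symmetric of order $n$, let $A$ be $m\times n$ with rank $m<n$, and let the columns of $Z$ be a basis for the null space $\mathcal N(A)$. Then $H+\rho A^TA\succeq0$ for some $\rho\ge0$ if and only if $Z^THZ\succeq0$ and $\mathcal N(Z^THZ)=\mathcal N(Z^TH^2Z)$.*

In semidefinite programming, $H$ is an affine function of $x\in\mathbb R^d$. A *pair* $(H,A)$ then has a *reduced set* and an *augmented set*,
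$$S=\{x: Z^TH(x)Z\succeq0\},\qquad C=\{x: H(x)+\rho A^TA\succeq0\ \text{for some }\rho\ge0\}.$$
As pointed out in [2], $C$ may be smaller than $S$, so the second constraint is not a valid reformulation of the first. We call the points of $S\setminus C$ *lost*.

In this paper we ask which sets the invalid reformulation can describe. We fix $S$ and call $C$ an *augmented subset* of $S$ if it arises from some pair, of any size, with reduced set $S$.

Theorem 4.4 characterizes the augmented subsets of every $S$. It shows that the single variable $\rho$ can impose polynomial conditions of any degree, although $H$ is affine. For a ball, the sets of boundary points that can be lost, with the interior retained, are exactly the Boolean combinations of algebraic subsets of the sphere. Theorem 4.6 identifies all $S$ for which an equally simple description holds. We also study the size of $\rho$ when no point is lost, and the complexity of detecting a lost point.

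## 2. Related work and applications

The closest earlier work is that of Netzer [11] on nonclosed projections of spectrahedra. He uses a bordered matrix with a free diagonal parameter, a device that also appears in Ramana's duality theory [13]. With that parameter alone, Netzer deletes a face or confines a null space to a fixed subspace [11, Propositions 3.1 and 3.5]. His main theorem uses further variables and can, for example, delete an arc from the boundary of a disk. These are sufficient conditions. We give a necessary and sufficient condition for one penalty parameter, which shows in particular that deleting an arc requires more.

General criteria for projections of spectrahedra appear in [16] and [4], with no restriction on the auxiliary variables. Pataki [12] characterizes when a linear image of the whole semidefinite cone is closed, and Jiang and Sturmfels [9] study the variety of maps for which it is not.

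For strict inequalities, the dependence of $\rho$ on parameters is treated by Cimprič [5] and by Ishihara, Kussaba, and Borges [8], with applications to robust control. For continuous data on a compact set, one constant $\rho$ suffices [8, Theorem 3]. We show that the semidefinite analogue holds for all pairs with a given compact reduced set only when that set is a polytope.

Our construction uses the classical reduction of ideal membership to linear algebra [7]. Truncated ideals are also encoded in semidefinite matrices in the moment method of [10].

## 3. Notation and background

A *pencil* is a real symmetric matrix with entries affine in $x$. Throughout, $S=\{x:M(x)\succeq0\}$ is nonempty, $M$ is a pencil of order $p$, and $E$ is the set of extreme points of $S$. For $y\in S$, $F(y)$ denotes the face that contains $y$ in its relative interior. A dagger denotes the Moore–Penrose pseudoinverse.

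A set is *constructible* if it is a finite Boolean combination of real algebraic sets. It is *constructible in $S$* if it is the intersection of $S$ with a constructible set. For an irreducible algebraic set $Y\subseteq\mathbb R^d$ we write $Y_h=\{y\in Y:h(y)\ne0\}$, always with $h$ a polynomial that does not vanish identically on $Y$. A constructible set whose intersection with $Y$ is Zariski dense in $Y$ contains some $Y_h$.

We use the following known results.

*Result 1* [1]. The symmetric matrix $\begin{pmatrix}K&B\\B^T&D\end{pmatrix}$ is positive semidefinite if and only if $K\succeq0$, $\operatorname{range}B\subseteq\operatorname{range}K$, and $D\succeq B^TK^\dagger B$.

*Result 2* [14]. For $y\in S$, the affine hull of $F(y)$ is $\{x:\mathcal N(M(y))\subseteq\mathcal N(M(x))\}$. The relative interior of $F(y)$ consists of the $x\in S$ for which the two null spaces are equal.

*Result 3* [7]. If a polynomial $g$ lies in the ideal generated by $f_1,\dots,f_k$, then $g=\sum a_if_i$ with the degrees of the $a_i$ bounded in terms of $k$, the number of variables, and the degrees of $g$ and the $f_i$.

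*Result 4* [3, Proposition 2.9.10]. A semialgebraic set is a finite union of connected analytic submanifolds.

*Result 5* (Łojasiewicz) [3, Corollary 2.6.7]. If $h$ and $\sigma$ are polynomials, and $\sigma=0$ implies $h=0$ on a compact semialgebraic set, then $|h|^N\le c|\sigma|$ on that set for some integer $N\ge1$ and some $c>0$.

*Result 6* (Artin) [3, Theorem 6.1.9]. A rational function on $Y$ that is nonnegative on some $Y_h$ is a sum of squares in the function field $\mathbb R(Y)$.

Congruence by $(Z,\ A^\dagger)$ transforms $H(x)+\rho A^TA$ into
$$\begin{pmatrix}K(x)&B(x)\\B(x)^T&D(x)+\rho I\end{pmatrix},\qquad K(x)=Z^TH(x)Z.\tag{3.1}$$
Conversely, all affine blocks $K,B,D$ occur, with $A=(0,\ I)$. We shall specify pairs by giving $K$ and $B$, with $D=0$ understood.

The *threshold* $\bar\rho(x)$ is the least $\rho\ge0$ that makes (3.1) positive semidefinite, or $\infty$ if there is none. By Result 1,
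$$C=\{x\in S:\operatorname{range}B(x)\subseteq\operatorname{range}K(x)\},\tag{3.2}$$
and on $C$ we have $\bar\rho=\max\{0,\lambda_{\max}(B^TK^\dagger B-D)\}$. For $K\succeq0$ and a vector $b$,
$$\sup_w\,(2b^Tw-w^TKw)=\begin{cases}b^TK^\dagger b,&b\in\operatorname{range}K,\\ \infty,&\text{otherwise.}\end{cases}\tag{3.3}$$
The threshold of a direct sum of pairs is the maximum of their thresholds. Hence finite intersections of augmented subsets are augmented subsets.

Finally, if a symmetric matrix $K$ has characteristic polynomial $\lambda^k\chi(\lambda)$ with $\chi(0)\ne0$, then the orthogonal projector onto $\mathcal N(K)$ is $P=\chi(K)/\chi(0)$, and $K^\dagger=(K+P)^{-1}-P$. Both are therefore rational functions without poles on the symmetric matrices of any fixed rank.

## 4. A general characterization

An augmented subset is convex, being a projection of a convex set. It is constructible in $S$, because the condition in (3.2) says that $\operatorname{rank}(K,\ B)=\operatorname{rank}K$. We first show that these two properties do not always suffice. In the cylinder $S=\{x\in\mathbb R^3:x_1^2+x_2^2\le1\}$, the set
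$$\{x_1^2+x_2^2<1\}\ \cup\ \{x_1^2+x_2^2=1,\ x_3^3=x_1\}$$
has both. It is excluded by the following lemma, with $z(t,\lambda)=(t,\sqrt{1-t^2},\lambda)$.

**Lemma 4.1.** *Let $z(t,\lambda)$ be analytic in $t$ near $0$ and affine in $\lambda$. Suppose that, for all small $t$ and $\lambda$, $z(t,\lambda)\in S$ and $F(z(t,\lambda))=F(z(t,0))$. Then no augmented subset $C$ satisfies*
$$z(t,\lambda)\in C\iff\lambda^3=t\qquad\text{for all small }t,\lambda.$$

*Proof.* Suppose that such a $C$ comes from (3.1). By Result 2 applied to $K$, the projector $\Pi(t)$ onto $\mathcal N(K(z(t,\lambda)))$ does not depend on $\lambda$. Its rank is constant for small $t\neq0$, so there it agrees with a matrix function meromorphic at $0$.

By (3.2), membership in $C$ means $\Pi(t)B(z(t,\lambda))=0$. This is a system of affine equations in $\lambda$ with meromorphic coefficients. Its only small solution is $\lambda=t^{1/3}$, so some equation involves $\lambda$. Solving it shows that $t^{1/3}$ is meromorphic at $0$, which is false. □

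### 4.1. Preliminaries

Let $R$ be a commutative $\mathbb R$-algebra with identity, and let $V\in R^{p\times q}$ have columns $v_j$. For $x\in\mathbb R^d$, define
$$\mathcal I_x=\text{the ideal of }R\text{ generated by the entries of }M(x)V.$$

Given finitely many $a_i\in R$, choose a finite-dimensional subspace $L\subseteq R$ containing the entries of all $a_iv_j$. Fix a basis, so that elements of $L$ and linear functionals on $L$ are column vectors. Define $T_{ij}:\mathbb R^p\to L$ by $T_{ij}z=a_iv_j^Tz$, and put
$$G(x)=\sum_{i,j}T_{ij}M(x)T_{ij}^T.\tag{4.1}$$
For $x\in S$ every summand is positive semidefinite, so the range of $G(x)$ is the sum of the ranges of the $T_{ij}M(x)$. Thus
$$\operatorname{range}G(x)=\operatorname{span}\{\text{entries of }a_iM(x)v_j\}\qquad(x\in S).\tag{4.2}$$

The next lemma allows us to work on one Zariski open set at a time.

**Lemma 4.2.** *Let $T\subseteq\mathbb R^d$. For each irreducible $Y$ in which $T\cap Y$ is Zariski dense, let one set $Y_h$ be chosen. Then finitely many of the chosen sets cover $T$.*

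*Proof.* We cover every $T'\subseteq T$, by induction on the dimension of its Zariski closure. The empty set needs no cover. For each irreducible component $Y$ of the closure, $T'\cap Y$ is dense in $Y$, so a set $Y_h$ has been chosen. The points of $T'$ outside these finitely many sets lie in an algebraic set of smaller dimension. □

With $Y_h$ we associate the finitely generated algebra $R=\mathbb R[Y][1/h]$ of functions $f/h^k$ on $Y_h$, where $f$ is a polynomial. We write $\eta=(\eta_1,\dots,\eta_d)$ for the coordinate functions in $R$, to distinguish them from a point $x\in\mathbb R^d$. Evaluation at $y\in Y_h$ is denoted by $\operatorname{ev}_y:R\to\mathbb R$.

**Lemma 4.3.** *Let $Y$ be irreducible with $S\cap Y$ Zariski dense in $Y$, and let $C$ be an augmented subset of $S$. There are a polynomial $h$ and a matrix $V$ over $R=\mathbb R[Y][1/h]$ such that $V(y)$ is a basis for $\mathcal N(M(y))$ for all $y\in Y_h$, and the following hold.*

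(a) *There are finitely many affine maps $g_i:\mathbb R^d\to R$ such that $g_i(x)\in\mathcal I_x$ for all $x\in C$, while each $y\in(S\setminus C)\cap Y_h$ has $\operatorname{ev}_y(g_i(y))\ne0$ for some $i$.*

(b) *If $E\cap Y$ is Zariski dense in $Y$, then $S\cap Y_h\subseteq E$, and there are $u_{ij}\in R^p$ with*
$$x_i-\eta_i=\sum_ju_{ij}^TM(x)v_j\qquad\text{for all }x\in\mathbb R^d.\tag{4.3}$$

*These conclusions persist when $h$ is replaced by a multiple.*

*Proof.* Let $K,B$ be the blocks of a pair with reduced set $S$ and augmented set $C$. Over $\mathbb R(Y)$, choose bases $V$ and $U$ for the null spaces of $M(\eta)$ and $K(\eta)$. By putting denominators and nonzero minors into $h$, we can arrange that any finitely many matrices over $\mathbb R(Y)$ have entries in $R$ and keep their ranks at all points of $Y_h$. We do so whenever new matrices appear. In particular, $V(y)$ and $U(y)$ are null space bases for $y\in Y_h$.

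Let $\ell(x)$ be affine in $x$ with coefficients in $R$. Suppose that $\operatorname{ev}_y\circ\ell$ vanishes on $F(y)$ for a set of points $y\in S\cap Y_h$ that is Zariski dense in $Y$. We claim that, after shrinking $Y_h$,
$$\ell(x)=\sum_ju_j^TM(x)v_j\quad\text{for all }x,\qquad\text{with }u_j\in R^p.\tag{4.4}$$
Let the rows of $\Gamma$ list the $d+1$ coefficients of the entries of $M(x)V$, and let $\Gamma'$ have the coefficients of $\ell$ as an additional row. Choose $y$ in the dense set at which both matrices keep their ranks. By Result 2, the equations $M(x)V(y)=0$ define the affine hull of $F(y)$. This space is nonempty and $\operatorname{ev}_y\circ\ell$ vanishes on it, so $\Gamma(y)$ and $\Gamma'(y)$ have equal rank. Hence $\Gamma$ and $\Gamma'$ have equal rank over $\mathbb R(Y)$, which gives (4.4).

For (a), Result 2 applied to $K$ shows that the claim covers every entry of $K(x)U$. These entries therefore lie in $\mathcal I_x$ for all $x$. Let the $g_i(x)$ be the entries of $B(x)^TU$. If $x\in C$, then $B(x)=K(x)X$ for a real matrix $X$, so $B(x)^TU=X^TK(x)U$ has entries in $\mathcal I_x$. If $y\in(S\setminus C)\cap Y_h$, then $B(y)^TU(y)\ne0$ by (3.2).

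For (b), apply the claim to $\ell(x)=x_i-\eta_i$, using $F(y)=\{y\}$ for $y\in E$. This gives (4.3). For any $y\in S\cap Y_h$ and $x\in F(y)$, evaluating (4.3) at $y$ gives $x=y$. Thus $y\in E$. □

### 4.2. The main theorem

**Theorem 4.4.** *Let $S=\{x:M(x)\succeq0\}$ and $C\subseteq S$. The following are equivalent.*

(a) *$C$ is an augmented subset of $S$.*

(b) *There are a finitely generated commutative $\mathbb R$-algebra $R$, a matrix $V$ over $R$ with $p$ rows, and an affine map $g:\mathbb R^d\to R$ such that*
$$C=\{x\in S:\ g(x)\text{ lies in the ideal generated by the entries of }M(x)V\}.$$

(c) *$C$ is the augmented set of a pair in which $A$ has one row and the reduced Hessian is $M(x)\oplus\sum_kT_kM(x)T_k^T$, with finitely many constant matrices $T_k$.*

*Proof.* Assume (a). By Lemma 4.2, finitely many sets $Y_h$ from Lemma 4.3 cover $S$. Each supplies finitely many conditions $g_i(x)\in\mathcal I_x$, all of which hold on $C$. A point $y\in S\setminus C$ lies in some $Y_h$ and violates one of its conditions, since $\operatorname{ev}_y$ annihilates $\mathcal I_y$. So these conditions define $C$ within $S$.

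To combine them, take the product of the algebras, with one factor for each condition, and pad the matrices $V$ with zero columns to a common width. The resulting ideal is the product of the ideals in the factors. This proves (b).

Assume (b), and write $R=\mathbb R[t_1,\dots,t_s]/(f_1,\dots,f_k)$. The element $g(x)$ and the entries of $M(x)V$ have polynomial representatives whose degrees in $t$ are bounded independently of $x$. By Result 3 there is one finite set of monomials $a_i$ such that, for every $x$,
$$g(x)\in\mathcal I_x\iff g(x)\in\operatorname{span}\{\text{entries of }a_iM(x)v_j\}.$$
Form $G$ as in (4.1), with $L$ large enough to contain all values of $g$, and set
$$K(x)=M(x)\oplus G(x),\qquad B(x)=\begin{pmatrix}0\\g(x)\end{pmatrix}.$$
The reduced set is $S$. By (3.2) and (4.2), the augmented set is $C$. This proves (c), and (c) plainly implies (a). □

Since (a) does not mention $M$, any pencil defining $S$ can be used in (b) and (c).

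Requiring strict feasibility changes nothing when $C$ has an interior point. Indeed, the null space of $K(x)$ is then constant on the interior of $S$. It is annihilated by $K(x)$ and $B(x)^T$ on an open set, and hence for all $x$. Adding its projector to $K$ makes $K$ positive definite on the interior of $S$ and leaves $S$, $C$, and $\bar\rho$ unchanged.

### 4.3. Special cases

For extreme points, constructibility is the only restriction.

**Corollary 4.5.** *Let $T\subseteq E$. Then $S\setminus T$ is an augmented subset of $S$ if and only if $T=E\cap W$ for some constructible set $W$.*

*Proof.* Necessity holds because augmented subsets are constructible in $S$. Conversely, use Lemma 4.2 to cover $T$ by finitely many sets $Y_h\subseteq W$ that satisfy Lemma 4.3(b). Then $T$ is the union of the sets $S\cap Y_h$, so it suffices to show that each $S\setminus Y_h$ is an augmented subset.

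By (4.3), $f(x)-f(\eta)\in\mathcal I_x$ for every polynomial $f$. If $x\notin Y$, choosing $f$ to vanish on $Y$ but not at $x$ gives $1\in\mathcal I_x$. If $h(x)=0$, then $\mathcal I_x$ contains the unit $h(\eta)$. If $x\in Y_h$, then $\operatorname{ev}_x$ annihilates $\mathcal I_x$. Hence $S\setminus Y_h=\{x\in S:1\in\mathcal I_x\}$, and Theorem 4.4 applies. □

We can now say exactly when the two elementary necessary conditions are sufficient.

**Theorem 4.6.** *The following are equivalent.*

(a) *The augmented subsets of $S$ are precisely the convex sets that are constructible in $S$.*

(b) *$S$ has only finitely many faces of positive dimension.*

Condition (b) holds for polyhedra, for strictly convex spectrahedra, and for all spectrahedra in the plane.

*Proof.* Assume (b), and let $C=S\cap W$ be convex with $W$ constructible. For a face $F$ of positive dimension, including $S$ itself, let $L_F$ be the affine hull of $C\cap F$, possibly empty. Put
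$$C_F=(S\setminus F)\cup(F\cap L_F)\supseteq C.$$
Let $V$ be a basis for the null space of $M$ on the relative interior $\operatorname{ri}F$. The affine function $\ell(x)=\operatorname{tr}(V^TM(x)V)$ is nonnegative on $S$ and vanishes there exactly on $F$. Take $K=M\oplus\ell$, and let $B$ be zero except for a last row of affine functions with common zero set $L_F$. By (3.2), the augmented set is $C_F$.

We claim that $L_F\cap\operatorname{ri}F\subseteq C$. If $L_F$ is nonempty, the convex set $C\cap F$ has interior points relative to $L_F$. The constructible set $W$ therefore contains all of $L_F$ outside a proper algebraic subset. So $C$ contains a dense subset of $L_F\cap\operatorname{ri}F$, which is open in $L_F$. Every point of an open set lies in the convex hull of any dense subset of it, and the claim follows.

Thus $C_F$ agrees with $C$ on $\operatorname{ri}F$, and
$$C=\bigl(S\setminus(E\setminus W)\bigr)\cap\bigcap_{\dim F\ge1}C_F.$$
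By Corollary 4.5 this is a finite intersection of augmented subsets. This proves (a).

Now suppose that (b) fails. Let $P(x)$ be the projector onto $\mathcal N(M(x))$. By Result 4, $S$ is a finite union of connected analytic manifolds on which $\operatorname{rank}M(x)$ and $\dim F(x)$ are constant. Distinct faces have distinct projectors. So on one of these manifolds, where the rank is $r$, say, we have $\dim F(x)\ge1$ and some entry $\pi(x)$ of $P(x)$ is nonconstant.

Choose a point $x_0$ of this manifold at which $\pi$ has nonzero differential. The manifold contains an analytic arc with $x(0)=x_0$ and $\pi(x(t))=\pi(x_0)+t$. The direction space of $F(x(t))$ is
$$\{u:(M(u)-M(0))P(x(t))=0\},$$
which has constant positive dimension. Hence, for small $t$, it contains an analytic vector $u(t)$, which we may normalize so that $c^Tu(t)=1$ for a fixed vector $c$. Define
$$C=\{x\in S:\operatorname{rank}M(x)>r\}\ \cup\ \bigl\{x\in S:\operatorname{rank}M(x)=r,\ \ (c^T(x-x_0))^3=\pi(x)-\pi(x_0)\bigr\}.$$

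This set is constructible in $S$, since $\pi$ is rational where the rank is $r$. To see that it is convex, let $z$ lie strictly between $x,y\in C$. Then $\mathcal N(M(z))=\mathcal N(M(x))\cap\mathcal N(M(y))$. Either $\operatorname{rank}M(z)>r$, or all three points have rank $r$ and the same projector. In the second case $c^Tx=c^Ty=c^Tz$, because cubing is injective. In both cases $z\in C$.

Finally, put $z(t,\lambda)=x(t)+\bigl(\lambda-c^T(x(t)-x_0)\bigr)u(t)$. The matrix $M(z(t,\lambda))$ annihilates $\mathcal N(M(x(t)))$, and for small $t,\lambda$ it has $r$ positive eigenvalues by continuity. So $z(t,\lambda)\in\operatorname{ri}F(x(t))$, and this point belongs to $C$ exactly when $\lambda^3=t$. By Lemma 4.1, $C$ is not an augmented subset. □

### 4.4. Examples

For the unit ball the construction is explicit. Let $f_1,\dots,f_k,g$ belong to the space $L$ of polynomials in $t\in\mathbb R^d$ of degree at most $s$, where $s\ge1$. Take
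$$M(x)=\begin{pmatrix}1&x^T\\x&I\end{pmatrix},\qquad V=\begin{pmatrix}1\\-t\end{pmatrix},\qquad\text{so that}\quad M(x)V=\begin{pmatrix}1-x^Tt\\x-t\end{pmatrix}.$$
Form $G$ using all monomials $a_i$ of degree less than $s$. For $x$ in the ball, (4.2) shows that $\operatorname{range}G(x)$ contains the hyperplane of polynomials vanishing at $x$. It equals this hyperplane if $\|x\|=1$, and equals $L$ if $\|x\|<1$. Identifying polynomials with coefficient vectors, set
$$K(x)=M(x)\oplus\Bigl(G(x)+\sum_jf_jf_j^T\Bigr),\qquad B=\begin{pmatrix}0\\g\end{pmatrix}.\tag{4.5}$$
Then $K\succ0$ on the open ball, and the lost set is exactly
$$\{x:\|x\|=1,\ f_1(x)=\cdots=f_k(x)=0,\ g(x)\ne0\}.$$

The second example shows that the nonreal zeros of $\mathcal I_x$ impose restrictions, even on sets that are unions of relatively open faces. Let $S$ be the cone of positive semidefinite $3\times3$ matrices, with $M(X)=X$. Put
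$$y(\psi)=(\cos\psi,\ \sin\psi,\ 1)^T,\qquad l_a(\theta)=(\cos\theta,\ \sin\theta,\ -\cosh a)^T.$$
Let $C$ consist of the following matrices:

- those in $S$ of rank at least two that annihilate no $y(\psi)$ with $\psi$ real;
- the positive multiples of $l_a(\theta)l_a(\theta)^T$, with $\theta$ real and $a\in\{1,2\}$.

Since $l_a(\theta)^Ty(\psi)=\cos(\theta-\psi)-\cosh a$, no member of $C$ annihilates a real $y(\psi)$. A proper convex combination has rank one only if its two terms are proportional, so $C$ is convex. It is constructible in $S$: the condition in rank two is $P_{11}+P_{22}\ne P_{33}$ for the null space projector $P$, and in rank one it is $X_{33}=(X_{11}+X_{22})\cosh^2a$.

Suppose that $C$ were an augmented subset. Apply Lemma 4.3(a) to the curve $Y$ of matrices $X(\psi)=I-\frac12y(\psi)y(\psi)^T$, which is isomorphic to a circle and consists of lost points. Elements of $R$ are meromorphic in $\psi$, with poles only at zeros of $h$, and $V$ is a multiple of $y$. We obtain a function
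$$g(X,\psi)=g_0(\psi)+\operatorname{tr}(Q(\psi)X)$$
and a real $\psi_0$, not a zero of $h$, with $g(X(\psi_0),\psi_0)\ne0$. Moreover, $g(X,\psi)=0$ whenever $X\in C$ and $Xy(\psi)=0$, for complex $\psi$ outside the zeros of $h$.

Now $l_a(\theta)^Ty(\theta\pm ia)=0$. By scaling $X$ and applying the identity theorem, we get $g_0=0$ and
$$l_a(\theta)^TQ(\theta\pm ia)\,l_a(\theta)=0$$
identically in complex $\theta$. Taking $\theta=\psi_0\mp ia$ shows that the quadratic form $Q(\psi_0)$ vanishes on four distinct lines in the complex plane $\{z:z^Ty(\psi_0)=0\}$. It therefore vanishes on that plane. Since $X(\psi_0)$ is the projector onto the plane, $g(X(\psi_0),\psi_0)=0$, a contradiction.

### 4.5. Growth of the penalty parameter

Call a pair *lossless* if $C=S$. We show that its threshold can still behave very irregularly.

A function on $E$ is *piecewise rational* if $E$ is covered by finitely many pieces $E\cap W$, with $W$ constructible, on each of which it is a quotient of polynomials with nonvanishing denominator. It is *piecewise a sum of squares* if on each piece it is a sum of squares of such quotients.

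**Theorem 4.7.** *Let $S$ be compact, and let $\phi:E\to[1,\infty)$ be lower semicontinuous and piecewise a sum of squares. For every $\varepsilon>0$ there is a lossless pair with reduced set $S$ such that*
$$\phi\le\bar\rho\le(1+\varepsilon)\phi\quad\text{on }E.$$

The proof uses a quantitative form of (4.2).

**Lemma 4.8.** *Let $S$ be compact and let $Y_h$ satisfy Lemma 4.3(b). Given $a\in R$, $\delta>0$, and finitely many polynomials $f$, there are a finite-dimensional space $L\subseteq R$, containing $a$ and all $af(\eta)$, and a pencil $G$ on $L$ with the following properties. First, $G\succeq0$ on $S$, and $G(y)\operatorname{ev}_y=0$ for $y\in S\cap Y_h$. Second, for all $x\in S$, all linear functionals $w$ on $L$, and each given $f$,*
$$|w(af(\eta))-f(x)w(a)|\le\delta\,(w^TG(x)w)^{1/2}.$$

*Proof.* Write $f(\eta)-f(x)=\sum_i(x_i-\eta_i)f_i(x,\eta)$ with polynomials $f_i$. Multiply by $a$, substitute (4.3), and expand in powers of $x$. For a suitable finite family $a_i\in R$, common to all $f$, this gives
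$$af(\eta)-f(x)a=\sum_{i,j}T_{ij}M(x)z_{ij}(x),$$
where the $z_{ij}(x)\in\mathbb R^p$ are polynomial in $x$. With $G$ as in (4.1), the Cauchy–Schwarz inequality gives, for $x\in S$,
$$|w(af(\eta))-f(x)w(a)|^2\le(w^TG(x)w)\sum_{i,j}z_{ij}(x)^TM(x)z_{ij}(x).$$
The last sum is bounded on $S$, so a large multiple of $G$ satisfies the estimate. Also $T_{ij}^T\operatorname{ev}_y=a_i(y)v_j(y)\in\mathcal N(M(y))$, so $G(y)\operatorname{ev}_y=0$. □

*Proof of Theorem 4.7.* As in Corollary 4.5, each piece of $E$ is a finite union of sets $\Sigma=S\cap Y_h$ satisfying Lemma 4.3(b). For each $\Sigma$ we construct a lossless pair whose threshold $\tau$ satisfies $\tau\ge\phi$ on $\Sigma$ and $\tau\le(1+\varepsilon)\phi$ on $E$. The direct sum of these pairs then proves the theorem.

After putting denominators into $h$, we have polynomials $f_1,\dots,f_k$ such that
$$r(x)=\sum_{l=1}^k\bigl(f_l(x)/h(x)\bigr)^2$$
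equals $\phi$ on $\Sigma$. Let $\sigma\ge0$ be a polynomial with zero set $Y$, and put
$$\Omega=\operatorname{cl}\{x\in E:h(x)\ne0,\ r(x)>(1+\varepsilon/2)\phi(x)\}\ \cup\ \{x\in S:h(x)=0\}.$$
This is a compact semialgebraic subset of $S$. It misses $\Sigma$, because $r$ is continuous at points of $\Sigma$ and $\phi$ is positive and lower semicontinuous. Thus $\sigma=0$ implies $h=0$ on $\Omega$, and Result 5 gives $|h|^N\le c\sigma$ there.

Apply Lemma 4.8 with $a=h(\eta)^{-N-1}$ and the polynomials $h^{N+1}$, $f_lh^N$, and $\sigma$. Write $b_l=f_l(\eta)/h(\eta)$, $\mu=w(a)$, and $\nu=(w^TG(x)w)^{1/2}$. Since $\sigma(\eta)=0$, we have on $S$
$$|w(1)-h(x)^{N+1}\mu|\le\delta\nu,\qquad|w(b_l)-f_l(x)h(x)^N\mu|\le\delta\nu,\qquad|\sigma(x)\mu|\le\delta\nu.\tag{4.6}$$

Let $e$ be the coordinate vector of $1\in L$. Take $K$ to be the direct sum of $M$ and $k$ copies of $G+ee^T$, and let $B$ be the single column formed from $0,b_1,\dots,b_k$. The reduced set is $S$. By (3.3), the threshold on $S$ is
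$$\tau=\sum_l\tau_l,\qquad\tau_l(x)=\sup_w\ \bigl(2w(b_l)-w(1)^2-\nu^2\bigr).$$

For $y\in\Sigma$, the choice $w=b_l(y)\operatorname{ev}_y$ gives $\tau_l(y)\ge b_l(y)^2$. Hence $\tau\ge\phi$ on $\Sigma$.

For $x\in\Omega$, the last two inequalities of (4.6) give $|w(b_l)|\le(1+c|f_l(x)|)\delta\nu$. Hence $\tau_l(x)\le(1+c|f_l(x)|)^2\delta^2$, and $\tau\le1$ on $\Omega$ if $\delta$ is small.

For $x\in S\setminus\Omega$, put $u=f_l(x)/h(x)$. The first two inequalities of (4.6) give $|w(b_l)-u\,w(1)|\le(1+|u|)\delta\nu$. Hence $\tau_l(x)\le u^2+(1+|u|)^2\delta^2$, and
$$\tau(x)\le(1+2\delta^2)\,r(x)+2k\delta^2.$$
Thus $\tau$ is finite throughout $S$. On $E\setminus\Omega$ we have $r\le(1+\varepsilon/2)\phi$. Since $\phi\ge1$, a sufficiently small $\delta$ gives $\tau\le(1+\varepsilon)\phi$ on all of $E$. □

For many sets $S$ this yields a classification. Call two positive functions *comparable* if their ratio lies between two positive constants.

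**Corollary 4.9.** *Let $S$ be compact with $E$ constructible, as holds for a ball and for $\{X\succeq0:\operatorname{tr}X=1\}$. A function $E\to[1,\infty)$ is comparable to $1+\bar\rho$ for some lossless pair with reduced set $S$ if and only if it is comparable to a lower semicontinuous, piecewise rational function.*

*Proof.* For a lossless pair, $D$ is bounded on $S$, so $1+\bar\rho$ is comparable to $1+\operatorname{tr}(B^TK^\dagger B)$. This function is rational wherever $K$ has fixed rank, and it is lower semicontinuous by (3.3).

Conversely, let $\phi$ be lower semicontinuous and piecewise rational, scaled so that $\phi\ge1$. Its pieces are constructible. If a piece meets an irreducible $Y$ in a Zariski dense set, it contains some $Y_h$. By Result 6, $\phi$ is a sum of squares without poles on a possibly smaller $Y_h$. Lemma 4.2 shows that $\phi$ is piecewise a sum of squares, and Theorem 4.7 applies. □

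**Corollary 4.10.** *Let $S$ be compact. Every lossless pair with reduced set $S$ admits one value of $\rho$ for all $x\in S$ if and only if $S$ is a polytope.*

*Proof.* The threshold is convex, so on a polytope it is bounded by its values at the vertices. If $S$ is not a polytope, the semialgebraic set $E$ is infinite and has a nonisolated point $y$. Apply Theorem 4.7 with $\phi(y)=1$ and $\phi(x)=1+\|x-y\|^{-4}$ for $x\ne y$. □

## 5. Relationship to computational complexity

Theorem 1.1 decides by linear algebra whether a given point is lost. Before using the reformulation, however, one needs to know whether any point is lost. Recall that $\exists\mathbb R$, which contains NP, is the class of problems reducible in polynomial time to real solvability of polynomial equations with integer coefficients.

**Corollary 5.1.** *Deciding whether a pair with rational data loses a point is $\exists\mathbb R$-complete. It remains so when $A$ has one row, $S$ is a unit ball, and the reduced Hessian is positive definite in the open ball.*

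*Proof.* The blocks in (3.1) are computable in polynomial time. A point is lost if and only if
$$K(x)=XX^T,\qquad K(x)w=0,\qquad\|B(x)^Tw\|^2=1$$
has a real solution $(x,X,w)$. So the problem belongs to $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether integer polynomials $f_1,\dots,f_k$ of degree at most two have a common zero in the unit ball [15]. Adding one unused variable replaces the ball by the unit sphere. Now form (4.5) with $s=2$ and $g=1$. This pair is computable in polynomial time, has the stated properties, and loses exactly the common zeros on the sphere. □

In these instances $C$ is closed exactly when no point is lost. Deciding closedness of a projection of a spectrahedron along one coordinate is therefore hard for the complementary class $\forall\mathbb R$. By contrast, closedness of a linear image of the whole semidefinite cone lies in NP $\cap$ co-NP in the real number model [12].
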